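# FedQDC: Quantized Dyadic Compensation of Dual Drift for Minimax-Optimal Federated Learning over Bit-Limited Uplinks

Claude

*Autonomous unpublished manuscript*

## 1. Details on the Problem

FedCVC [1] addresses two costs of partial participation: stale dual variables and communication. Its convergence theorem (Theorem 3 of its supplement) states the bound $\mathcal O(E/T+M\sigma^2/(NS))$ when $M$ of $N$ clients upload a real vector in each of $T$ rounds.

We keep its assumptions, sampling rule and local gradient budget, but allow each upload only $c$ bits. We determine the best achievable error up to universal constants. A new method, FedQDC, attains this error and has no noise floor. The matching lower bound covers all randomized protocols and all encodings.

### 1.1. Setting

The objective is $f=\frac1N\sum_{i=1}^Nf_i$ on $\mathbb R^d$, with $N\ge2$ and initial model $w_0=0$.

**Assumption 1.** Each $f_i$ is $L$-smooth, and $f(w_0)-\inf f\le E$.

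**Assumption 2.** A query by client $i$ at $w$ uses a fresh sample and returns an unbiased estimate of $\nabla f_i(w)$ with variance at most $\sigma^2$.

Let $\zeta^2\ge LE$ be an upper bound on the initial dual error $\frac1N\sum_i\|\nabla f_i(w_0)\|^2$. This quantity enters [1] through the initial Lyapunov value. Here it appears only inside logarithms. Heterogeneity is not restricted at any other point.

In round $t$, a uniform set $C^t$ of $M$ clients is drawn independently of the past. The server sends these clients arbitrary messages. Each makes at most $B=KS\ge2$ adaptive queries, the cost of $K$ local steps with batch size $S$, and uploads a string in $\{0,1\}^c$. The value $c=\infty$ denotes unrestricted uploads.

Unselected clients are idle. All parties have memory, share random bits and know the problem parameters. After $T$ rounds the server outputs $\hat w$. We call any such procedure a *protocol*.

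### 1.2. Convergence Rate

Let $\omega=\max\{1,d/c\}$ and define

$$
\Psi=\min\Bigg\{LE,\ \Big(1+\frac{\omega\sqrt N}{M}\Big)\frac{LE}{T}+\sqrt{\frac{LE\sigma^2}{MBT}}+\min\bigg\{\sqrt{\frac{\omega LE\sigma^2}{MBT}},\ \Big(\frac{\omega N\sigma^2}{M^2B}\Big)^{\frac13}\Big(\frac{LE}{T}\Big)^{\frac23}\bigg\}\Bigg\}. \tag{1}
$$

**The minimax value of $\mathbb E\|\nabla f(\hat w)\|^2$ is $\Theta(\Psi)$, with no logarithmic gap.** The upper bound (Theorem 1) requires a burn-in of about $\omega N/M$ rounds and a doubly logarithmic number of bits per upload. The lower bound (Theorem 2) requires the dimension to exceed $LE/\Psi$ by a logarithmic factor.

It follows that the bound stated in [1] is attainable with a universal constant exactly when $M\gtrsim\omega\sqrt N$.

### 1.3. Baselines

- **A-FedPD** [2] and **FedCVC** [1] correct stale dual variables by virtual updates. Their stated bounds contain an error term that does not vanish with $T$.
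- **SCAFFOLD-M** [3] has no noise floor and has participation factor $1+N^{2/3}/M$. Its uploads are uncompressed.
- **SCALLION** and **SCAFCOM** [4] combine compression and client sampling under Assumptions 1 and 2. They are the closest upper bounds we know, and their participation factor is $\omega N/M$.
- **MARINA** [5] and **DASHA-PP** [6] reach the factor $1+\omega\sqrt N/M$ with exact gradients. Their stochastic versions additionally assume mean-squared smoothness of the stochastic gradients.
- **Shadowheart SGD** [7] balances averaging against compression when all workers share one objective.

## 2. Proofs

### 2.1. Preliminaries

The symbols $C,\lesssim,\gtrsim,\asymp$ involve universal constants only. Put $p=M/N$, $\tau=N/M$ and, for $h>0$,

$$
\nu(h)=\frac{\sigma^2}{MBh}\max\big\{1,\min\{\omega,\omega\tau/h\}\big\}.
$$

The function $h\nu(h)$ is nonincreasing. Let $h_*$ solve $\nu(h_*)=LEh_*/T$, with $h_*=0$ if $\sigma=0$. Solving on the three branches of $\nu$ gives the three noise expressions in Eq. (1). Hence

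$$
\Psi\asymp LE\min\{1,\bar h/T\},\qquad \bar h:=\max\{1,\ \omega\sqrt N/M,\ h_*\}. \tag{2}
$$

The number $\bar h$ will be the order of the number of rounds spent per model update.

### 2.2. Quantized Uploads

For the upper bound we may assume $2\le c<\infty$. Set $k=\lfloor c/2\rfloor$ and $\rho^2=LE/(12\omega T)$. The quantizer combines Gaussian sign measurements [8] with rounding to powers of two [9].

To encode $x$, round $\|x\|$ randomly and without bias to a neighbouring value $\hat r$ in $\{0,\rho,2\rho,4\rho,\dots\}$. Send a header naming $\hat r$, followed by the signs of $\langle G_l,x\rangle$ for $k$ fresh shared standard Gaussian vectors $G_l$. Both sides decode

$$
\mathcal Q(x)=\hat r\cdot\frac{\sqrt{\pi/2}}{k}\sum_{l=1}^k\operatorname{sign}\langle G_l,x\rangle\,G_l .
$$

The header is unrestricted for now. The proof of Theorem 1 fits it into the remaining $\lceil c/2\rceil$ bits.

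**Lemma 1.** *We have $\mathbb E\mathcal Q(x)=x$ and $\mathbb E\|\mathcal Q(x)\|^2\le12\omega(\|x\|^2+\rho^2)$.*

*Proof.* The case $x=0$ is immediate. Otherwise, the factor multiplying $\hat r$ is independent of $\hat r$, has mean $x/\|x\|$, and has second moment at most $1+\pi d/(2k)$. Also $\mathbb E\hat r=\|x\|$ and $\mathbb E\hat r^2\le2\|x\|^2+\rho^2$. Since $k\ge c/3$, we have $2+\pi d/k\le12\omega$. □

### 2.3. Dyadic Compensation

Client $i$ keeps a dual variable $\lambda_i$, and the server keeps their mean $\bar\lambda$. We measure dual drift at $w$ by $\frac1N\sum_i\|\nabla f_i(w)-\lambda_i\|^2$.

A *probe* estimates the mean $\bar a$ of vectors $a_i$ that are fixed when it starts. There are two kinds:

- a *difference probe* has $a_i=\nabla f_i(w)-\nabla f_i(w')$;
- a *dual probe* has $a_i=\nabla f_i(w)-\lambda_i$.

In either case, one contact gives client $i$ an unbiased estimate of $a_i$ with variance at most $\bar\sigma^2:=6\sigma^2/B$. A probe of integer length $H$ runs as follows.

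- If $H<\tau$, it takes $H$ rounds. Every selected client uploads a quantized fresh estimate.
- If $H\ge\tau$, it takes $2H$ rounds. In the first $H$, every selected client adds $1/(pH)$ times a fresh estimate to a buffer $\tilde a_i$, initially zero. In the last $H$, every selected client uploads a fresh quantization of its buffer.

The output $\hat a$ is the average of the $MH$ decoded uploads. Let $\hat a_i$ be $1/(pH)$ times the sum of the decoded uploads of client $i$. That client knows $\hat a_i$, and $\frac1N\sum_i\hat a_i=\hat a$.

A dual probe also performs the updates $\lambda_i\leftarrow\lambda_i+\hat a_i$ and $\bar\lambda\leftarrow\bar\lambda+\hat a$. Clients apply their part as they upload.

**Lemma 2.** *Let $A^2=\frac1N\sum_i\|a_i\|^2$ and*

$$
\tilde\nu(H)=78\nu(H)+\frac{LE}{MHT},\qquad V=\frac{25\omega A^2}{MH}+\tilde\nu(H).
$$

*Conditionally on the past, $\mathbb E\hat a=\bar a$ and $\mathbb E\|\hat a-\bar a\|^2\le V$. If $H\ge\tau$, then also $\frac1N\sum_i\mathbb E\|\hat a_i-a_i\|^2\le NV$.*

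*Proof.* Suppose that for $H$ rounds the selected clients supply independent vectors with means $b_i$ and second moments $m_i$. Bars denote averages over clients. The average of one round has variance

$$
\frac{N-M}{M(N-1)}\cdot\frac1N\sum_i\|b_i-\bar b\|^2+\frac1{MN}\sum_i(m_i-\|b_i\|^2)\le\frac{\bar m}{M}.
$$

Thus the overall average has mean $\bar b$ and variance at most $\bar m/(MH)$. Likewise, $1/(pH)$ times the sum supplied by client $i$ has mean $b_i$ and variance at most $m_i/(pH)$.

For $H<\tau$, Lemma 1 gives variance at most $12\omega(A^2+\bar\sigma^2+\rho^2)/(MH)\le V$.

For $H\ge\tau$, the first phase gives $\mathbb E\tilde a_i=a_i$ and $\mathbb E\|\tilde a_i\|^2\le2\|a_i\|^2+\bar\sigma^2\tau/H$. Apply the same facts to the second phase, conditionally on the buffers. The two variances add up to at most

$$
\frac{A^2+\bar\sigma^2}{MH}+\frac{12\omega}{MH}\Big(2A^2+\frac{\bar\sigma^2\tau}{H}+\rho^2\Big)\le V .
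$$

The per-client bounds, averaged over $i$, give the same expression with $pH$ in place of $MH$. □

Set $m=\max\{0,\lceil\log_2(\omega\tau/\bar h)\rceil\}$ and $q=2^m$. Define

$$
H_\ell=\big\lceil100\,\bar h\,2^{\ell-\min\{\ell,m-\ell\}/4}\big\rceil\quad(0\le\ell\le m),\qquad P=\Big\lfloor\frac{T}{5200\,q\bar h}\Big\rfloor,\qquad J=Pq .
$$

**Algorithm 1** FedQDC

**Input:** Initial model $w_0$
**Parameter:** Epoch length $q$, probe lengths $H_\ell$, number of updates $J$, dual variables $\lambda_i=0$
**Output:** Model $\hat w$

1. If $P=0$, return $w_0$.
2. Run $\lceil\log_4(\zeta^2/(LE))\rceil$ dual probes at $w_0$, each of length $H^\circ=\lceil100\omega\tau\rceil$.
3. For $j=0,\dots,J-1$:
   - If $q$ divides $j$, run a dual probe at $w_j$ of length $H_m$ and set $g_j=\bar\lambda$.
   - Otherwise, let $2^\ell$ be the largest power of two dividing $j$. Run a difference probe at $(w_j,w_{j-2^\ell})$ of length $H_\ell$ and set $g_j=g_{j-2^\ell}+\hat a$.
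   - Set $w_{j+1}=w_j-g_j/(4L)$.
4. Return a uniformly random one of $w_0,\dots,w_{J-1}$.

The dual variables are refreshed once per epoch of $q$ updates, and the difference probes compensate for their drift in between. Updating stored vectors by compressed differences follows DIANA [10]. Nested anchors come from SNVRG [11], their binary-tree form appears in [12], and the allocation across levels follows the idea of multilevel Monte Carlo [13]. Averaging before repeated compression is used in [7, 14].

### 2.4. Optimization

We first bound the cost of the schedule and the error of the directions $g_j$. The convergence theorem follows, and is then compared with earlier rates.

**Lemma 3.** *One epoch takes at most $2600q\bar h$ rounds. Moreover, $q\le2\sqrt N$, $H_m\ge100q\bar h\ge100\omega\tau$, and*

$$
\sum_{\ell=0}^m4^\ell\frac{25\omega}{MH_\ell}\le2,\qquad\sum_{\ell=0}^m\tilde\nu(H_\ell)\le\frac{\tilde\nu(\bar h)}{40}.
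$$

*Proof.* The bounds on $q$ and $H_m$ follow from the definitions and $\omega\tau/\bar h\le\sqrt N$. An epoch contains at most $2^{m-\ell}$ probes of level $\ell$. It therefore takes at most $202q\bar h\sum_\ell2^{-\min\{\ell,m-\ell\}/4}\le2600q\bar h$ rounds.

Since $\sum_{l\ge0}2^{-3l/4}<5/2$ and $\omega q/(M\bar h)\le2$, the first sum is at most

$$
\frac{\omega q}{4M\bar h}\sum_\ell2^{-3(m-\ell)/4}\le2 .
$$

For the second, use $H_\ell\ge100\bar h\,2^{3\ell/4}$ and the fact that $H\tilde\nu(H)$ is nonincreasing. □

**Lemma 4.** *Suppose $P\ge1$, and let $U=\sum_{j<J}\mathbb E\|w_{j+1}-w_j\|^2$. Then*

$$
\sum_{j<J}\mathbb E\|g_j-\nabla f(w_j)\|^2\le6L^2U+3LE. \tag{3}
$$

*Every probe satisfies $\mathbb EA^2\lesssim N(L^2U+LE)+\zeta^2+\sigma^2$.*

*Proof.* All second moments are finite, by induction using Lemma 2. The error $g_j-\nabla f(w_j)$ is the sum of the probe errors along the chain $j,\ j-2^\ell,\dots$, which ends at the start of the epoch. Each probe error has conditional mean zero, so their second moments add.

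*Difference probes.* A level-$\ell$ probe at index $j$ belongs to $2^\ell$ chains and has

$$
A^2\le2^\ell L^2\sum_{r=j-2^\ell}^{j-1}\|w_{r+1}-w_r\|^2. \tag{4}
$$

For fixed $\ell$, these ranges are disjoint. By Lemmas 2 and 3, difference probes contribute at most $2L^2U+J\sum_{\ell<m}\tilde\nu(H_\ell)$ to Eq. (3).

*Warm-up.* By Lemma 2, a probe in step 2 changes the expected drift from $\mathcal D$ to at most $\mathcal D/4+N\tilde\nu(H^\circ)$. Here $N\tilde\nu(H^\circ)\le(78\sigma^2/B+LE)/(100\omega)$. After $r$ probes, the expected drift is therefore at most

$$
4^{-r}\zeta^2+LE+2\sigma^2/(\omega B). \tag{5}
$$

At the end of step 2 it is at most $\mathcal D_0:=2LE+2\sigma^2/(\omega B)$.

*Dual probes.* Let $A_e^2$ be the drift at $w_{eq}$ just before the dual probe of epoch $e$. Put $\kappa=25\omega\tau/H_m\le1/4$ and

$$
\Delta_e=\kappa\,\mathbb EA_e^2+N\tilde\nu(H_m).
$$

By Lemma 2, this probe has mean squared error at most $\Delta_e/N$ and leaves expected drift at most $\Delta_e$. For $e\ge1$, smoothness gives

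$$
\mathbb EA_e^2\le2\Delta_{e-1}+2L^2\,\mathbb E\|w_{eq}-w_{(e-1)q}\|^2. \tag{6}
$$

Summing over epochs yields $\sum_e\Delta_e\le2\kappa\mathcal D_0+qL^2U+2PN\tilde\nu(H_m)$. Each dual probe belongs to $q$ chains, so their contribution is at most

$$
\frac qN\sum_e\Delta_e\overset{(a)}{\le}\frac{\omega\mathcal D_0}{2M\bar h}+4L^2U+2J\tilde\nu(H_m)\overset{(b)}{\le}2LE+4L^2U+2J\tilde\nu(H_m). \tag{7}
$$

Step (a) uses Lemma 3. Step (b) uses $\omega\le M\bar h$ and $\sigma^2/(MB\bar h)\le\nu(\bar h)\le LE\bar h/T\le LE$.

Finally, $\tilde\nu(\bar h)\le79LE\bar h/T$ and $J\bar h\le T/5200$, so $2J\sum_\ell\tilde\nu(H_\ell)\le LE$. This proves Eq. (3). The bound on $\mathbb EA^2$ follows from Eqs. (4)–(7). □

**Theorem 1.** *Let Assumptions 1 and 2 hold, and put $\Xi=NT+(\zeta^2+\sigma^2)/(LE)$. For a sufficiently large universal $C$, suppose*

$$
T\ge C\,\frac{\omega N}{M}\log\frac{e\zeta^2}{LE},\qquad c\ge C\log\log\Xi .
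$$

*Then FedQDC can be run in $T$ rounds with at most $c$ bits in every upload, and*

$$
\mathbb E\|\nabla f(\hat w)\|^2\lesssim\Psi .
$$

*Proof.* Steps 2 and 3 each take at most $T/2$ rounds. Smoothness gives $\|\nabla f(w_0)\|^2\le2LE$. Since $q\bar h\le\max\{\bar h,2\omega\tau\}$, the case $P=0$ forces $\bar h>T/5200$. In that case $\Psi\asymp LE$, and the claim holds.

Let $P\ge1$, so that $J\ge T/(10400\bar h)$. First keep the header unrestricted. Smoothness and the identity $2\langle a,b\rangle=\|a\|^2+\|b\|^2-\|a-b\|^2$ give

$$
f(w_{j+1})\le f(w_j)-\frac{\|\nabla f(w_j)\|^2}{8L}-\frac{3L}2\|w_{j+1}-w_j\|^2+\frac{\|g_j-\nabla f(w_j)\|^2}{8L}.
$$

Summing and applying Lemma 4, we obtain

$$
\sum_{j<J}\mathbb E\|\nabla f(w_j)\|^2+6L^2U\le11LE. \tag{8}
$$

The output error is thus at most $11LE/J\lesssim\Psi$, by Eq. (2).

It remains to limit the header. By Eq. (8), Lemma 4 and the buffer bound in Lemma 2, the expected sum of squared norms of all quantizer inputs is

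$$
\lesssim MT(NLE+\zeta^2+\sigma^2)\lesssim\Xi^4\rho^2,
$$

where we used $\omega\le T$. By Markov's inequality, all inputs have norm at most $C'\Xi^3\rho$ except with probability at most $1/T$, for a universal $C'$.

This range needs $\mathcal O(\log\Xi)$ header values. These values and one overflow symbol fit in $\lceil c/2\rceil$ bits. If the server ever receives the overflow symbol, it returns $w_0$. Otherwise the restricted and unrestricted runs agree. The error therefore grows by at most $2LE/T\le2\Psi$. □

#### 2.4.1. Discussion of Optimization Error

Tab. 1 compares the guarantees. For the compressed baselines, $\omega$ is the order of their compression parameter. Their intermediate noise terms are omitted, as is the last term of Eq. (1).

| | Assumption | Coefficient of $LE/T$ | Noise term as $T\to\infty$ | Upload |
|---|---|---|---|---|
| FedCVC [1], as stated | 1, 2 | $1$ | $M\sigma^2/(NS)$ | uncompressed |
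| SCAFFOLD-M [3] | 1, 2 | $1+N^{2/3}/M$ | $\sqrt{LE\sigma^2/(MBT)}$ | uncompressed |
| SCALLION [4] | 1, 2 | $\omega N/M$ | $\sqrt{\omega LE\sigma^2/(MBT)}$ | compressed |
| SCAFCOM [4] | 1, 2 | $\omega N/M$ | $\sqrt{LE\sigma^2/(MBT)}$ | compressed |
| DASHA-PP [6] | 1, exact gradients | $1+\omega\sqrt N/M$ | – | compressed |
| FedQDC | 1, 2 | $1+\omega\sqrt N/M$ | $\sqrt{LE\sigma^2/(MBT)}$ | $c$ bits |

Table 1. Upper bounds under client sampling.

To recover the form of the bound in [1], note that

$$
2\sqrt{\frac{\omega LE\sigma^2}{MBT}}\le\frac{M\sigma^2}{NS}+\frac{\omega N}{M^2K}\cdot\frac{LE}{T}.
$$

For $M\gtrsim\omega\sqrt N$, Theorem 1 therefore implies the bound $\mathcal O(LE/T+M\sigma^2/(NS))$. Unlike that bound, $\Psi$ tends to zero at a fixed batch size.

The guarantee concerns FedQDC, not the FedCVC iteration. FedQDC may broadcast two unquantized vectors per round where FedCVC broadcasts one. Its constants have not been optimized.

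### 2.5. Lower Bound

This section constructs a chain of $J$ estimation tasks, each of which uses at least half of the $d$ coordinates. We define the instance, prove four lemmas and then derive the lower bound. The letter $J$ now denotes the length of this chain.

**Variables.** Let $D_0=\lfloor d/(2J)\rfloor$ and $D=d-JD_0\ge d/2$. Throughout, assume that $J\ge2$ and, for a sufficiently large $C$,

$$
d\ge CJ\log(NBTJ). \tag{9}
$$

Write $x=(y_1,\dots,y_J,v)$ with $y_j\in\mathbb R^{D_0}$ and $v\in\mathbb R^D$. The small blocks $y_j$ record progress. The large register $v$ is reused by every task.

The first $n=\lceil N/2\rceil$ clients are *share holders*, and the others are *lock holders*. Share holders have noisy copies of a hidden vector. A lock holder reveals the next progress direction only when $v$ is aligned with that vector.

**Random data.** Fix $\alpha\in[10^{-3},10^{-3}\sqrt n]$ and $\beta\ge0$. Independently draw uniform unit vectors $u_j\in\mathbb R^{D_0}$ and vectors $\theta_j,e_{ij}\sim\mathcal N(0,I_D/D)$ for $j\le J$, $i\le n$. Put

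$$
\hat\theta_j=\frac{\theta_j}{\|\theta_j\|},\qquad a_{i1}=\theta_1,\qquad a_{ij}=\theta_j+\alpha e_{ij}\ \ (j\ge2),\qquad\bar a_j=\frac1n\sum_{i\le n}a_{ij}.
$$

Call the data *regular* if $|\|\theta_j\|-1|\le1/500$, $\|\bar a_j-\theta_j\|\le1/500$ and $\|e_{ij}\|\le2$ for all $i,j$. By Gaussian norm concentration, each condition fails with probability $e^{-\Omega(D)}$. By Eq. (9), the data are regular with probability at least $23/24$.

**Objectives.** Let $\psi(y)=y/\sqrt{1+\|y\|^2}$. Then $\|\psi\|<1$, and its first and second derivatives have norms at most $1$ and $6$.

Fix a smooth nondecreasing $\phi$ equal to $0$ on $(-\infty,1/4]$ and to $\pi/2$ on $[1/2,\infty)$. Set

$$
\Gamma=\sin^2\phi,\qquad\Phi(z)=\int_0^z\Gamma(2t)\,dt,\qquad\Lambda=1+8\|\Gamma'\|_\infty .
$$

Thus $\Gamma'^2\lesssim\Gamma(1-\Gamma)$. Also $\Phi=0$ on $(-\infty,1/8]$ and $\Phi'=1$ on $[1/4,\infty)$. Define

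$$
z_j=\langle u_j,\psi(y_j)\rangle,\qquad s_j=\langle\hat\theta_j,\psi(v)\rangle,\qquad\chi_j=\Gamma_{j-1}\prod_{k=j}^J(1-\Gamma_k),
$$

where $\Gamma_k=\Gamma(z_k)$ and $\Gamma_0=1$. The client objectives are

$$
F_i(x)=\frac{\|x\|^2}{50}-\Lambda\sum_{j=1}^J\Phi(z_j)-
\begin{cases}
\dfrac Nn\displaystyle\sum_{j=1}^J\chi_j\,\langle a_{ij},\psi(v)\rangle,&i\le n,\\[3mm]
\dfrac N{N-n}\displaystyle\sum_{j=1}^J\chi_j\,\Gamma(s_j)(1+z_j),&i>n.
\end{cases}
$$

Let $F$ be their average. Lock holders receive exact gradients. A share holder receives the gradient with each $a_{ij}$ replaced by $a_{ij}+\beta\xi_j$, where $\xi_1,\dots,\xi_J\sim\mathcal N(0,I_D/D)$ are independent and fresh for every query.

**Lemma 5.** *Let $u$ be a unit vector and $z(y)=\langle u,\psi(y)\rangle$. If $z(y)<1/2$ and $A\ge1$, then $G=y/25-A\nabla z(y)$ satisfies $\|G\|\ge1/65$.*

*Proof.* Put $r=\sqrt{1+\|y\|^2}$, $a=A/r$ and $b=r/25$. Then $G=b\psi-a(u-z\psi)$, so

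$$
\|G\|\ge-\langle G,u\rangle=a(1-z^2)-bz .
$$

If $z<-1/2$, this is at least $1/50$. Otherwise it is at least $3a/4-b/2$. We also have $\|G\|\ge b-1/25-a$, because $\|y\|\ge r-1$ and $\|u-z\psi\|\le1$. Adding these two bounds with weights $8$ and $5$ gives

$$
13\|G\|\ge a+b-1/5\ge2\sqrt{ab}-1/5\ge1/5 .\qquad\square
$$

**Lemma 6.** *There is a universal $C_0\ge1$ such that, for regular data:*

1. *each $F_i$ is $C_0(1+\alpha)$-smooth, and its oracle is unbiased with variance at most $C_0\beta^2$;*
2. *$F(0)-\inf F\le C_0J$ and $\|\nabla F_i(0)\|^2\le C_0$;*
3. *$\|\nabla F(x)\|\ge1/130$ whenever $z_J<1/4$.*

*Proof.* Consider independent coins indexed by $0,\dots,J$, with success probabilities $\Gamma_k$. Then $\chi_j$ is the probability that the last success has index $j-1$. With $P_k=\prod_{l>k}(1-\Gamma_l)$, we have $\sum_j\chi_j\le1$ and $\sum_k\Gamma_kP_k\le1$.

Let $W=\sum_jb_j\chi_j$ with constants $|b_j|\le1$. Coin $k$ matters only if all later coins fail. Hence $\partial W/\partial\Gamma_k$ equals $P_k$ times a function of $\Gamma_1,\dots,\Gamma_{k-1}$ that is bounded by $2$. For $k<l$, this gives

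$$
\Big|\frac{\partial W}{\partial\Gamma_k}\Big|\le2P_k,\qquad(1-\Gamma_l)\Big|\frac{\partial^2W}{\partial\Gamma_k\partial\Gamma_l}\Big|^2\le4P_kP_l. \tag{10}
$$

Using $\Gamma'^2\lesssim\Gamma(1-\Gamma)$, we get $\|\nabla_zW\|^2\lesssim\sum_k\Gamma_kP_k\le1$. The off-diagonal part of $\nabla_z^2W$ has squared Frobenius norm $\lesssim(\sum_k\Gamma_kP_k)^2\le1$. Since $W$ is multilinear in the $\Gamma_k$, the diagonal entries are bounded by $2\|\Gamma''\|_\infty$.

Along any unit-speed line in $x$, we have $\sum_j\dot z_j^2\le1$ and $\sum_j|\ddot z_j|\le6$. Therefore $|\dot W|+|\ddot W|\lesssim1$. Choosing the $b_j$ to be suitable signs shows that

$$
\sum_j\big(\chi_j+|\dot\chi_j|+|\ddot\chi_j|\big)\lesssim1. \tag{11}
$$

*Claim 1.* Smoothness follows from Eq. (11), the product rule, $\|a_{ij}\|\le2+2\alpha$, and $N/n,\ N/(N-n)\le3$. The oracle error is linear in the $\xi_j$, so it has mean zero. By Eq. (11), its norm is $\lesssim\beta\max_j\|\xi_j\|$. Finally, $\mathbb E\max_j\|\xi_j\|^2\le1+\sqrt{2J/D}\le3$.

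*Claim 2.* Write $F=\|x\|^2/50-\mathcal H(z,v)$, where

$$
\mathcal H=\Lambda\sum_j\Phi(z_j)+\sum_j\chi_j\big[\langle\bar a_j,\psi(v)\rangle+\Gamma(s_j)(1+z_j)\big].
$$

Each bracket has absolute value at most $4$. Thus $F(0)=0$ and $F\ge-\Lambda J-4$. Also $\|\nabla F_i(0)\|\le2\|\theta_1\|$.

*Claim 3.* Suppose some $z_k$ lies in $[1/4,1/2)$. By Eq. (10), $\partial\mathcal H/\partial z_k\ge\Lambda-8\|\Gamma'\|_\infty=1$, so Lemma 5 applies to the block $y_k$.

Otherwise every $\Gamma_k$ is $0$ or $1$, and every $\Gamma'(z_k)$ vanishes. Since $\Gamma_J=0$, exactly one $\chi_j$ equals $1$, the others vanish, and $z_j<1/4$. If $s_j\ge1/2$, then $\partial\mathcal H/\partial z_j\ge1$, and Lemma 5 applies to $y_j$. If $s_j<1/2$, then

$$
\nabla_vF=\frac v{25}-\big(1+\Gamma'(s_j)(1+z_j)\big)\nabla_vs_j-\nabla\psi(v)(\bar a_j-\hat\theta_j).
$$

By Lemma 5 and regularity, this has norm at least $1/65-1/250\ge1/130$. □

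The next lemma is the entropy-power converse for the Gaussian CEO problem [15, 16]. We give the proof to show that it allows interaction. Information is measured in nats.

**Lemma 7.** *Let $X_i=\theta+\eta_i^{-1/2}Z_i$, where $\theta$ and the $Z_i$ are independent standard Gaussian vectors in $\mathbb R^D$. Parties write bits in a fixed order. Party $i$ writes $\ell_i$ bits in total, each a function of $X_i$ and the earlier bits. The transcript $\Pi$ satisfies*

$$
I(\theta;\Pi)\le\frac D2\sum_i\eta_i\min\{1,2\ell_i/D\}.
$$

*For unrestricted messages, the bound holds with $\ell_i=\infty$.*

*Proof.* For unrestricted messages, use $I(\theta;\Pi)\le I(\theta;X)=\frac D2\log(1+\sum_i\eta_i)$. Now let $\Pi$ take finitely many values, so that the differential entropies $\mathsf h$ below are finite.

Write $\mathsf N(Y\mid W)=e^{2\mathsf h(Y\mid W)/D}/(2\pi e)$. The conditional entropy power inequality states that $\mathsf N(\sum_iY_i\mid W)\ge\sum_i\mathsf N(Y_i\mid W)$ when the $Y_i$ are independent given $W$. It follows from the ordinary inequality [17] and the convexity of log-sum-exp.

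Each value of $\Pi$ corresponds to a product set of inputs. Hence the $X_i$ are independent given $(\theta,\Pi)$. Given the other inputs $X_{-i}$, the bits of party $i$ determine $\Pi$. Thus

$$
I(X_i;\Pi\mid\theta)\le I(X_i;\Pi\mid\theta,X_{-i})\le\ell_i,
$$

and so $\mathsf N(X_i\mid\theta,\Pi)\ge\eta_i^{-1}e^{-2\ell_i/D}$.

Put $\gamma=(1+\sum_i\eta_i)^{-1}$ and $\tilde\theta=\gamma\sum_i\eta_iX_i$. The residual $\theta-\tilde\theta\sim\mathcal N(0,\gamma I)$ is independent of $X$. Therefore

$$
\mathsf N(\theta\mid\Pi)\overset{(a)}{\ge}\gamma+\mathsf N(\tilde\theta\mid\Pi)\overset{(b)}{=}\gamma+\frac{\mathsf N(\theta\mid\Pi)\,\mathsf N(\tilde\theta\mid\theta,\Pi)}{\gamma}\overset{(c)}{\ge}\gamma+\gamma\,\mathsf N(\theta\mid\Pi)\sum_i\eta_ie^{-2\ell_i/D}.
$$

Steps (a) and (c) use the entropy power inequality. Step (b) expands $\mathsf h(\theta,\tilde\theta\mid\Pi)$ in both orders. Dividing by $\gamma\,\mathsf N(\theta\mid\Pi)$ and rearranging gives

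$$
e^{2I(\theta;\Pi)/D}=\frac1{\mathsf N(\theta\mid\Pi)}\le1+\sum_i\eta_i\big(1-e^{-2\ell_i/D}\big).
$$

Taking logarithms completes the proof. □

For $h>0$ and $k\sim\mathrm{Bin}(\lfloor h\rfloor,p)$, define

$$
\iota(h)=n\,\mathbb E\Big[\frac{\min\{1,k/\omega\}}{\alpha^2+\beta^2/(Bk)}\Big],
$$

where the integrand is zero at $k=0$. Since $\mathbb Ek\le ph$ and $\mathbb Ek^2\le ph(1+ph)$,

$$
\iota(h)\le\frac{Mh}{\alpha^2\omega},\qquad\iota(h)\le\frac{MBh}{\beta^2}\min\Big\{1,\frac{1+ph}{\omega}\Big\}. \tag{12}
$$

**Lemma 8.** *Suppose $\iota(h)\le1/512$, $J=1+\lceil4T/h\rceil$, and Eq. (9) holds. For every protocol, with probability at least $1/4$, the data are regular and the output has $z_J<1/8$.*

*Proof.* Pad the protocol so that each selected client makes exactly $B$ queries, and let it be idle after round $T$. Counting the output, there are $Q=MBT+1$ points to consider. We use the spherical cap bound $\Pr(\langle u,b\rangle\ge t)\le e^{-D't^2/2}$, valid for $u$ uniform on the unit sphere of $\mathbb R^{D'}$, fixed $\|b\|\le1$ and $t>0$.

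*A censored run.* We define a second run in stages, starting with stage $1$. In stage $j\le J$, a query has *level* $j$ if it comes from a lock holder and either it, or an earlier query of that client in the same round, has $s_j\ge1/4$. All other queries have level $j-1$.

A query of level $\ell$ is answered with $u_k$ and $\hat\theta_k$ replaced by zero for every $k>\ell$. The shares $a_{ik}$ are unchanged. Stage $j$ ends at the end of the first round containing a query of level $j$. In stage $J+1$, all queries have level $J$. The level of the output is the number of completed stages.

In stage $j$, a share holder's censored objective has $\chi_k\equiv0$ for $k>j$. Consequently, the run through stage $j$ does not use $u_k$, $\theta_k$, $e_{ik}$ or $\xi_k$ for any $k>j$.

*Coupling.* Call a point *lucky* if one of the following holds for some $k$:

- its level is below $k$ and $z_k\ge1/8$;
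- its stage is below $k$ and $s_k\ge1/4$.

A point of level below $k$ is unchanged if $u_k$ is replaced by zero throughout the censored run. Indeed, $u_k$ is first used in the last round of stage $k$. Within that round, it affects only later queries of clients already at level $k$. Similarly, a point of stage below $k$ is generated without $\theta_k$.

By the cap bound, a lucky point exists with probability at most $2QJe^{-D_0/128}\le1/24$. At a query that is not lucky, the true and censored sample objectives agree on a neighbourhood. Here we use that a lock holder's query of level $j-1$ in stage $j$ has $s_j<1/4$ by definition. By induction, the true and censored runs coincide when there is no lucky point.

*Duration of one stage.* Fix $2\le j\le J$. Condition on the protocol's random bits, the data with indices below $j$, and the censored history up to the start of stage $j$. The data with index $j$, the future samples and the future client sets retain their original joint law.

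Continue for $\lfloor h\rfloor$ rounds, answering every query at level $j-1$. Let $\mathcal E$ be the event that some lock holder queries a point with $s_j\ge1/4$. This continuation agrees with the censored run up to the first such query. So stage $j$ lasts at most $h$ rounds exactly when $\mathcal E$ occurs.

Condition also on the client sets of these rounds, and let $k_i$ count the selections of share holder $i$. For $k_i\ge1$, let $X_i$ be the average of its $Bk_i$ vectors $a_{ij}+\beta\xi_j$. The deviations from these averages are independent of $(\theta_j,X)$. Condition on them and on the other sample components as well.

After scaling by $\sqrt D$, we are in the setting of Lemma 7, with

$$
\eta_i=\big(\alpha^2+\beta^2/(Bk_i)\big)^{-1},\qquad\ell_i=ck_i .
$$

The server's messages and the lock holders' queries and uploads are functions of the share holders' earlier uploads. Since $D\ge d/2$,

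$$
I(\theta_j;\Pi)\le2D\sum_{i:\,k_i\ge1}\eta_i\min\{1,k_i/\omega\}.
$$

If $\theta_j$ and $\Pi$ were independent, $\mathcal E$ would have probability at most $Qe^{-D/32}\le e^{-D/64}$. Data processing for relative entropy thus gives $\Pr(\mathcal E)\,D/64\le I(\theta_j;\Pi)+\log2$. Averaging over the conditioning yields

$$
\Pr(\text{stage }j\text{ starts and lasts at most }h\text{ rounds})\le128\,\iota(h)+64/D\le1/2 .
$$

*All stages.* If stage $J$ ends by round $T$, then at most $T/h\le(J-1)/4$ stages last longer than $h$. At least $3(J-1)/4$ of the stages $2,\dots,J$ must then be short. By Markov's inequality, this has probability at most $2/3$.

Hence, with probability at least $1/3-1/24-1/24=1/4$, stage $J$ is unfinished, the data are regular and no point is lucky. On this event the output has $z_J<1/8$. □

**Theorem 2.** *Let $1\le c\le\infty$. For a sufficiently large universal $C$, suppose*

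$$
T\ge\frac{\omega N}{M},\qquad d\ge C\,\frac{LE}{\Psi}\log(NBT).
$$

*For every protocol there is an instance satisfying Assumptions 1 and 2, with $\|\nabla f_i(w_0)\|^2\le LE$ for all $i$, on which*

$$
\mathbb E\|\nabla f(\hat w)\|^2\gtrsim\Psi .
$$

*Proof.* Take $0<h\le T$ with $\iota(h)\le1/512$, and let $J=1+\lceil4T/h\rceil\le6T/h$. Put $L_0=C_0(1+\alpha)$ and

$$
f_i(w)=\frac{\delta^2L_0}{L}F_i\Big(\frac{Lw}{\delta L_0}\Big),\qquad\delta^2=\min\Big\{\frac{LE}{C_0L_0J},\ \frac{\sigma^2}{C_0\beta^2}\Big\}.
$$

The second entry is omitted when $\beta=0$. Gradients and oracle replies scale by $\delta$. By Lemma 6, regular data give an instance with all the required properties.

If Eq. (9) holds, Lemma 8 and averaging give a fixed regular instance on which $\|\nabla f(\hat w)\|\ge\delta/130$ with probability at least $1/4$. Thus

$$
\mathbb E\|\nabla f(\hat w)\|^2\gtrsim\min\Big\{\frac{LEh}{(1+\alpha)T},\ \frac{\sigma^2}{\beta^2}\Big\}. \tag{13}
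$$

We choose the parameters according to the term that attains $\bar h$ in Eq. (2).

- **If $\bar h=1$,** take $h=1/2$, $\alpha=10^{-3}$ and $\beta=0$. Then $\iota(h)=0$, and Eq. (13) is of order $LE/T$.
- **If $\bar h=\omega\sqrt N/M$,** take $\alpha=10^{-3}\sqrt n$, $\beta=0$ and $h=\alpha^2\omega/(512M)\le T$. The first bound in Eq. (12) gives $\iota(h)\le1/512$. Eq. (13) is of order $\omega\sqrt N\,LE/(MT)$.
- **If $\bar h=h_*$,** take $h=\min\{h_*,T\}$, $\alpha=10^{-3}$ and $\beta^2=512MBh\min\{1,(1+ph)/\omega\}$. The second bound in Eq. (12) gives $\iota(h)\le1/512$. Moreover, $\sigma^2/\beta^2\ge\nu(h)/1024\ge LEh/(1024T)$. Eq. (13) is of order $LEh/T$.

In each case the result is $\gtrsim\Psi$. Also $h\gtrsim\min\{\bar h,T\}$, so $J\lesssim LE/\Psi\le T$. The assumption on $d$ therefore implies Eq. (9). □

### 2.6. Discussion of the Lower Bound

| | Algorithms covered | Communication model | Client objectives |
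|---|---|---|---|
| [14] | zero-respecting | worst-case compressors | heterogeneous |
| [7, 18] | zero-respecting | random sparsification | identical |
| [19] | all randomized | none; counts exact component queries | heterogeneous |
| Theorem 2 | all randomized | arbitrary $c$-bit uploads | heterogeneous |

Table 2. Scope of lower bounds for smooth non-convex problems.

Tab. 2 lists the closest lower bounds. Chains with hidden random directions are due to [20, 21]. Spreading one direction weakly over many components is the dense weak hiding idea of Peng, Tang and Jia [19], and we also follow their use of blockwise radial maps and flat gates. Interactive bit lower bounds for a single Gaussian estimation task appear in [22].

A chain with a separate block for each task gives a task only $d/J$ coordinates, which loses a factor $J$ when bits are counted. The reusable register avoids this loss. Separating shares from locks then reduces each stage to Lemma 7. We know of no earlier matching bounds for arbitrary bit-limited protocols in this setting.

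Put $R=\sigma^2/(B\epsilon^2)$. For $\epsilon^2$ below a small constant multiple of $LE$, and within the side conditions of the two theorems, the optimal number of rounds for $\mathbb E\|\nabla f(\hat w)\|^2\le\epsilon^2$ is

$$
\Theta\bigg(\frac{LE}{\epsilon^2}\Big(1+\frac{\omega\sqrt N+R+\min\{\omega R,\sqrt{\omega NR}\}}{M}\Big)\bigg).
$$

Under the same conditions, this has three consequences.

- **Participation.** The case $\sigma=0$ shows that a participation-free term $\mathcal O(LE/T)$ requires $M\gtrsim\omega\sqrt N$. A bound on the time-averaged squared gradient is a bound for a random iterate, so this applies to FedCVC with $c=\infty$. The constant hidden in its theorem must grow at least as $\sqrt N/M$.
- **Exact gradients.** For $c\le d$, the total upload $cMT$ is $\Omega(d\sqrt N\,LE/\epsilon^2)$ bits. Hence no encoding or local solver can improve the factor $1+\omega\sqrt N/M$ of [5, 6].
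- **Noisy gradients.** One bit per coordinate already gives the optimal uncompressed rate. When $R\ge N$, that rate is retained exactly when $c\gtrsim dN/R$. At this threshold the total upload is $\Theta(dN\,LE/\epsilon^2)$ bits, although the number of rounds scales as $\epsilon^{-4}$.
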